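# Exact Mean-Square Delay Margins for Two Classes of Scalar LPV Time-Delay Systems subject to Reversible Poissonian Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much delay two classes of scalar linear parameter varying (LPV) systems tolerate when the delay depends on a parameter with Poissonian jumps. For every bounded reversible jump kernel, we show that $\dot x(t)=-b(\rho)x(t-\tau(\rho))$, with $0<\underline b\le b(\rho)\le\bar b$ and $0\le\tau(\rho)\le h$, is mean-square exponentially stable if $\bar bh<\pi/2$. This constant is optimal, and it exceeds the constant $3/2$ that is optimal for arbitrary time variation. For constant jump kernels of any intensity and constants $b>|a|$, we show that the delay margin of $\dot x(t)=-ax(t)-bx(t-\tau(\rho))$ equals its margin for constant delays. This can exceed the margin for arbitrary time-varying delays, and the margins given by Zakwan's linear matrix inequalities (LMIs), by an unbounded factor. Finally, we construct non-reversible polynomial kernels for which both conclusions fail, although the intensity and the stationary law are those of a constant kernel.

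**Key words:** LPV systems, stochastic hybrid systems, delay margin, detailed balance, Wirtinger's inequality

## 1 Introduction

LPV systems with piecewise constant parameters and Poissonian jumps were studied by Briat [2] as an extension of Markov jump linear systems to a continuum of modes. Zakwan [20] added a parameter-dependent delay and proposed two LMI conditions for mean-square stability. The examples of [20] use a constant jump kernel $\lambda(\theta,\rho)=\lambda_0$ and compare the two conditions as the intensity $\lambda_0$ and the delay bound $h$ increase. Both conditions contain a penalty that grows with $\lambda_0h$, and the reduction of their conservatism by Wirtinger-type inequalities is proposed there as future work. It is therefore natural to ask how much of the delay margin is really lost to the jumps.

We consider this question for scalar systems, where the deterministic theory is sharp. The equation $\dot x(t)=-bx(t-\tau)$ with constant $b>0$ and $\tau$ is asymptotically stable if and only if $b\tau<\pi/2$ [6]. If the gain and the delay vary arbitrarily, the optimal constant drops to $3/2$, by the theorem of Myshkis [13]; see also [19], and [12] for equations with an undelayed term. Distributing the delay around a fixed mean, on the other hand, does not destroy stability [1,9]. Thus, very slow jumps and very fast jumps can both be expected to be harmless. This does not decide intermediate intensities. Even a two-state chain can destabilize a linear system whose frozen and averaged dynamics are all stable [10].

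Randomly switching delays have been treated by Lyapunov methods and by moment equations; see [5,8,15,18]. Their stabilizing effect under fast switching is studied in [7], and operator-valued necessary and sufficient conditions appear in [3]. Such conditions have to be checked for a given switching law. To our knowledge, the best constant available for the scalar equation that holds for all intensities and all delay functions has been the deterministic $3/2$, even for constant kernels.

The contributions of this paper are as follows.

- For an integrator with a positive parameter-dependent gain and a parameter-dependent delay, the optimal constant is $\pi/2$ under every bounded reversible kernel (Theorem 1).
- For a scalar system with constant coefficients $b>|a|$ and a constant kernel, no delay margin is lost at any intensity (Theorem 2). We also compute the exact feasibility regions of the two LMIs of [20] for this system (Proposition 1). Together, these results show precisely how far those LMIs can be improved on this class.
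- Neither theorem extends to all polynomial kernels or to all moments (Theorem 3). In particular, neither follows from a pathwise argument, or from a test that is valid for all kernels and uses only the intensity and the stationary law.

The proofs do not construct a Lyapunov-Krasovskii functional. Wirtinger's inequality, a familiar tool for delay systems [11,16], is used to obtain a linear inequality for the second moment as a function of the parameter. Detailed balance then makes this inequality coercive.

Section 2 describes the system and gives three lemmas. Section 3 contains the stability results and Section 4 the counterexamples. Illustrations and concluding remarks are given in Sections 5 and 6.

We write $x_t(s)=x(t+s)$ for $s\in[-h,0]$, and $\|x_t\|$ for its supremum norm. For a probability measure $\nu$, the inner product and the norm of $L^2(\nu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. The symbols $\mathbb E$, $\mathbf 1$ and $(\cdot)_+$ denote the expectation, the indicator function and the positive part.

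## 2 System Description and Preliminaries

We consider the system

$$
\dot x(t)=-a\,x(t)-b(\rho(t))\,x\big(t-\tau(\rho(t))\big),\qquad x_0=\phi. \tag{1}
$$

Here $a\in\mathbb R$, the parameter set $\mathscr B$ is compact, and $b:\mathscr B\to[\underline b,\bar b]$ and $\tau:\mathscr B\to[0,h]$ are Borel functions, with $\underline b>0$. The initial function $\phi$ is bounded and Borel. The parameter is a Markov jump process that moves from $\rho$ into $d\theta$ at the rate

$$
\kappa(\rho,d\theta)=\lambda(\theta,\rho)\,\nu(d\theta), \tag{2}
$$

where $\nu$ is a probability measure on $\mathscr B$ and the kernel $\lambda\ge0$ is bounded and Borel. The scalar case of [20] is obtained when $\nu$ is the normalized Lebesgue measure and $\lambda$ is a polynomial.

**Definition 1.** The kernel is *reversible* if $\lambda(\theta,\rho)=\lambda(\rho,\theta)$, and *constant* if $\lambda\equiv\lambda_0>0$.

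Reversibility is detailed balance with respect to $\nu$. Since $\nu$ is arbitrary, the definition covers every irreducible reversible chain with finitely many modes, including two-state and birth-death chains. Under a constant kernel, the parameter is redrawn from $\nu$ at the points of a Poisson process of intensity $\lambda_0$.

**Definition 2.** The system (1)-(2) is *mean-square stable* (MSS) if $\mathbb E[x(t)^2]\to0$ for every initial condition. It is *mean-square exponentially stable* (MSES) if

$$
\Gamma(t):=\sup_{\rho(0)\in\mathscr B,\ \|\phi\|\le1}\mathbb E\|x_t\|^2
$$

decays exponentially.

Put $c=|a|+\bar b$. Gronwall's inequality and the Markov property give

$$
\|x_t\|\le e^{ct}\|\phi\|,\qquad \mathbb E\|x_t\|^2\le\Gamma(t-s)\,\mathbb E\|x_s\|^2\quad(0\le s\le t). \tag{3}
$$

Hence, the system is MSES as soon as $\Gamma(t_0)<1$ for some $t_0$.

We use the following theorem of Hayes [6]. For constants $b>|a|$ and $\tau\ge0$, all zeros of $z+a+be^{-z\tau}$ have negative real parts if and only if

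$$
\tau<h^*(a,b):=\frac{\arccos(-a/b)}{\sqrt{b^2-a^2}}. \tag{4}
$$

In that case (1) is exponentially stable. For $\tau=h^*(a,b)$, it has the periodic solution $\cos(\sqrt{b^2-a^2}\,t)$.

Define

$$
(G\psi)(\rho)=\int_{\mathscr B}\lambda(\theta,\rho)[\psi(\rho)-\psi(\theta)]\,\nu(d\theta),\qquad T_s=e^{-sG}.
$$

Thus, $T_s$ is the transition semigroup of the parameter. It acts on bounded Borel functions and preserves their order. For a reversible kernel, $G$ is self-adjoint on $L^2(\nu)$ with $0\preceq G\preceq 2\|\lambda\|_\infty I$. In particular, $0\preceq T_s\preceq I$.

**Lemma 1.** *If $0\le\tau<\pi$ and $y$ is Lipschitz on $[0,\tau]$, then*

$$
2y(0)y(\tau)\ge\big(y(0)^2+y(\tau)^2\big)\cos\tau+\sin\tau\int_0^\tau(y^2-\dot y^2)\,ds .
$$

*Proof:* This is a classical form of Wirtinger's inequality, and the case $\tau=0$ is trivial. Write $y=y_1+y_2$, where $\ddot y_1=-y_1$ and $y_2$ vanishes at both endpoints. In $\int(\dot y^2-y^2)$, the cross term is zero by integration by parts. The contribution of $y_2$ is nonnegative, since $\int\dot y_2^2\ge(\pi/\tau)^2\int y_2^2$. The contribution of $y_1$ is

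$$
[y_1\dot y_1]_0^\tau=\frac{(y(0)^2+y(\tau)^2)\cos\tau-2y(0)y(\tau)}{\sin\tau}. \qquad\square
$$

In the sequel, $C=\cos\tau(\rho)$ and $S=\sin\tau(\rho)$. For a bounded function $w$ on $\mathscr B$, we put

$$
w_s=T_sw,\qquad w_\tau(\rho)=(T_{\tau(\rho)}w)(\rho).
$$

An integral $\int_0^\tau$ is likewise evaluated at each $\rho$, with upper limit $\tau(\rho)$.

**Lemma 2.** *Assume that the kernel is reversible, that $h<\pi$, and that (1)-(2) is MSES. Let $\rho(0)$ have law $\nu$ and let $\|\phi\|\le1$. Then the measure*

$$
A\mapsto\mathbb E\int_0^\infty x(t)^2\,\mathbf 1_A(\rho(t))\,dt
$$

*has a bounded density $w\ge0$ with respect to $\nu$. Moreover, $\nu$-almost everywhere,*

$$
Gw+2aw+bC(w+w_\tau)+abS(w-w_\tau)+bS\int_0^\tau T_s\big[(1+a^2)w-b^2w_\tau\big]ds\le K_0, \tag{5}
$$

*where $K_0$ depends only on $c$.*

*Proof:* If $\rho(t)\in A$, then either $\rho(0)\in A$ or the parameter jumps into $A$ at some time $s\le t$. The rate of such jumps is at most $\|\lambda\|_\infty\nu(A)$. The strong Markov property at the jump times gives

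$$
\mathbb E\big[x(t)^2\mathbf 1_A(\rho(t))\big]\le\nu(A)\Big[\Gamma(t)+\|\lambda\|_\infty\int_0^t\Gamma(t-s)\Gamma(s)\,ds\Big].
$$

The bracket is integrable in $t$, which proves the first assertion.

For $t\ge0$, define

$$
X(t)=x(t)^2,\qquad Y(t)=X\big(t-\tau(\rho(t))\big),\qquad U(t)=(1+a^2)X(t)-b(\rho(t))^2Y(t),
$$

with the convention that all three vanish at negative times. For almost every $t\ge h$, equation (1) gives $(\dot x+ax)^2=b^2Y$, that is,

$$
x^2-\dot x^2=U+a\dot X .
$$

It also gives $\dot X+2aX+2b\,x(t)x(t-\tau)=0$. Applying Lemma 1 to $y(s)=x(t-s)$, we obtain, for almost every $t\ge2h$,

$$
\dot X+2aX+bC(X+Y)+abS(X-Y)+bS\int_0^\tau U(t-s)\,ds\le0. \tag{6}
$$

Here $b,\tau,C,S$ are evaluated at $\rho(t)$. On $[0,2h]\subset[0,2\pi]$, the left-hand side of (6) is bounded by a constant depending only on $c$, by (3).

For an adapted process $F$, let $[F]$ denote the density of $A\mapsto\mathbb E\int_0^\infty F(t)\mathbf 1_A(\rho(t))dt$, so that $[X]=w$. Suppose that $F$ vanishes at negative times. For bounded $\psi$, the Markov property and the self-adjointness of $T_s$ give

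$$
\mathbb E\int_0^\infty F(t-s)\psi(\rho(t))\,dt=\langle[F],T_s\psi\rangle=\langle T_s[F],\psi\rangle. \tag{7}
$$

We claim that $[Y]=w_\tau$. Keep the solution $x$ fixed and replace $\tau$, in the definition of $Y$ only, by a function with finitely many values in $[0,h]$. For such a function, the claim follows from (7) on each level set. Now let these functions converge uniformly to $\tau$. The function $s\mapsto w_s(\rho)$ is continuous, $X$ is continuous except at $0$, and $t=\tau(\rho(t))$ holds for only finitely many $t$ on almost every path. The claim follows by dominated convergence, with majorant $\|x_t\|^2$.

Consequently, $[U]=(1+a^2)w-b^2w_\tau$. Dynkin's formula for $X(t)\psi(\rho(t))$ gives $[\dot X]=Gw-\phi(0)^2$. Multiply the left-hand side of (6) by $\psi(\rho(t))$, with $\psi\ge0$ bounded, and take $\mathbb E\int_0^\infty dt$. The last term is evaluated by Fubini's theorem and (7). Since $\psi$ is arbitrary, we arrive at (5). $\square$

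Lemma 2 presupposes stability. The next lemma removes this assumption by continuation in the intensity. It uses the averaging argument of Datko [4].

**Lemma 3.** *Assume that the kernel $\lambda$ is reversible, that $h<\pi$ and $\underline b>|a|$, and that $h<h^*(a,b)$ for all $b\in[\underline b,\bar b]$. Suppose that there is a constant $K$ with the following property: whenever $\sigma\in(0,1]$ and the system with kernel $\sigma\lambda$ is MSES, its density from Lemma 2 satisfies $\|w\|_2\le K$ for all $\|\phi\|\le1$. Then the system with kernel $\lambda$ is MSES.*

*Proof:* Let $\|\phi\|\le1$. The constants below do not depend on $\sigma$, $\phi$ or $\rho(0)$. For $t\ge h$, we have

$$
\|x_t\|^2\le2X(t)+2h\int_{t-h}^t\dot x^2\,ds,\qquad \dot x^2\le2c^2(X+Y).
$$

Together with (3), this gives

$$
\int_0^\infty\|x_t\|^2dt\le K_1\Big(1+\int_0^\infty(X+Y)\,dt\Big). \tag{8}
$$

First, freeze the parameter. By (4) and compactness, $|i\omega+a+be^{-i\omega\tau}|/(1+|\omega|)$ is bounded away from zero for $\omega\in\mathbb R$, $b\in[\underline b,\bar b]$ and $\tau\in[0,h]$. The Laplace transform of $x$ is

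$$
\frac{\phi(0)-b\int_0^\tau e^{-zt}\phi(t-\tau)\,dt}{z+a+be^{-z\tau}} .
$$

Plancherel's theorem bounds $\int X=\int Y$ uniformly. Hence, $\int_0^\infty\|x_t\|^2dt\le K_2$ for every frozen parameter.

Next, suppose that the system with kernel $\sigma\lambda$, $\sigma>0$, is MSES. The exponential series gives $\|w_\tau\|_2\le e^{2h\|\lambda\|_\infty}K$. By (8), we have $\mathbb E\int_0^\infty\|x_t\|^2dt\le K_3$ when $\rho(0)$ has law $\nu$. For an arbitrary $\rho(0)$, the parameter is frozen until its first jump. The joint law of the time and the destination of that jump is dominated by $\|\lambda\|_\infty\,ds\,\nu(d\theta)$. Therefore,

$$
\mathbb E\int_0^\infty\|x_t\|^2dt\le K_2+\|\lambda\|_\infty K_2K_3=:K_4 .
$$

This bound also holds for $\sigma=0$.

Integrate the second inequality in (3) over $s\in[t-1,t]$, for $t\ge1$. This shows that $\Gamma\le K_5:=e^{2c}\max\{1,K_4\}$. Integrating it over $s\in[0,t]$ then gives $t\,\Gamma(t)\le K_4K_5$. Thus, $\Gamma(t_0)\le1/2$ at $t_0=2K_4K_5$, both for $\sigma=0$ and for every $\sigma$ at which the system is MSES.

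Finally, the processes with kernels $\sigma\lambda$ and $\sigma'\lambda$ can be coupled so that they agree on $[0,t_0]$, except with probability at most $|\sigma-\sigma'|\,\|\lambda\|_\infty t_0$. Their values of $\Gamma(t_0)$ differ by at most $e^{2ct_0}$ times this quantity. Stability therefore propagates from $\sigma=0$ to $\sigma=1$ in steps of a fixed positive length. $\square$

## 3 Stability Analysis

In this section, we present two exact delay margins. The first allows any reversible kernel and a parameter-dependent gain. The second allows an undelayed term of either sign.

### 3.1 Stability Result for Reversible Kernels

**Theorem 1.** *Let $a=0$ and let the kernel be reversible. If $\bar bh<\pi/2$, then (1)-(2) is MSES for all Borel functions $b:\mathscr B\to[\underline b,\bar b]$ and $\tau:\mathscr B\to[0,h]$. Moreover, if $\rho(0)$ has law $\nu$, then*

$$
\mathbb E\int_0^\infty x(t)^2dt\le\frac{K\,\|\phi\|^2}{\underline b\,(\pi/2-\bar bh)}, \tag{9}
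$$

*where $K$ is an absolute constant. If $\bar bh\ge\pi/2$, then the system is not MSS for some such $b$ and $\tau$.*

*Proof:* For the last assertion, take $b\equiv\bar b$ and $\tau\equiv\pi/(2\bar b)$. For the others, rescale time so that $\bar b=1$ and $h<\ell:=\pi/2$. We show that, for any reversible kernel under which the system is MSES, the density of Lemma 2 satisfies

$$
\|w\|_2\le\frac{4K_0}{\underline b\,(\ell-h)}. \tag{10}
$$

Here $K_0$ is absolute, since $c=1$. Lemma 3 then gives stability. The bound (9) follows from $\int w\,d\nu\le\|w\|_2$ after undoing the scaling.

*Step 1: a quadratic inequality.* Since $b^2\le b$ and $T_s$ preserves order, (5) remains true with $bw_\tau$ in place of $b^2w_\tau$. Multiplying it by $w\ge0$ and integrating yields

$$
J:=\langle w,Gw\rangle+\int_{\mathscr B}b\Big[Cw(w+w_\tau)+Sw\int_0^\tau w_s\,ds\Big]d\nu-\int_0^\ell\langle p_s,T_sq\rangle\,ds\le K_0\|w\|_2, \tag{11}
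$$

where $p_s=bSw\,\mathbf 1_{\{s<\tau\}}$ and $q=bw_\tau$. To obtain (10), it suffices to prove

$$
J\ge\frac14\int_{\mathscr B}b\,(\ell-\tau)\,w^2\,d\nu. \tag{12}
$$

*Step 2: reduction to a pointwise inequality.* Define

$$
r_s=Sw\,\mathbf 1_{\{s<\tau\}}+w_\tau,\qquad d_s=w_\ell-w_{\ell-s},\qquad f_s=\partial_sw_s=-GT_sw .
$$

Then $p_s+q=br_s$ and $(I-T_s)w_{\ell-s}=-d_s$. Since $T_s\succeq0$, polarization gives

$$
4\langle p_s,T_sq\rangle\le\langle br_s,T_s(br_s)\rangle .
$$

Add to the right-hand side the nonnegative quantity $\langle br_s+w_{\ell-s},(I-T_s)(br_s+w_{\ell-s})\rangle$. Using $b^2\le b$ once more, we get

$$
4\langle p_s,T_sq\rangle\le\int_{\mathscr B}b\,(r_s^2-2r_sd_s)\,d\nu+\langle w_{\ell-s},(I-T_s)w_{\ell-s}\rangle. \tag{13}
$$

The spectral theorem for $G$ yields

$$
\langle w_{\ell-s},(I-T_s)w_{\ell-s}\rangle\le s\,\langle w,Gw\rangle,\qquad\int_0^\ell\|f_s\|_2^2\,ds\le\frac12\langle w,Gw\rangle. \tag{14}
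$$

Indeed, for $z\ge0$ we have $e^{-2z(\ell-s)}(1-e^{-zs})\le sz$ and $\int_0^\ell z^2e^{-2zs}ds\le z/2$. The use of such a square function to control a symmetric semigroup at a state-dependent time goes back to Stein [17].

Insert (13) and (14) into $J$. The first inequality in (14) leaves the term $(1-\ell^2/8)\langle w,Gw\rangle$, to which we apply the second. Since $b\le1$, we obtain $J\ge\int b\,\Phi\,d\nu$, where

$$
\Phi=\Big(2-\frac{\ell^2}4\Big)\int_0^\ell f_s^2\,ds+Cw(w+w_\tau)+Sw\int_0^\tau w_s\,ds-\frac14\int_0^\ell r_s^2\,ds+\frac12\int_0^\ell r_sd_s\,ds .
$$

*Step 3: the pointwise inequality.* Fix $\rho$, and put $\epsilon=\ell-\tau$ and $\chi(s)=\mathbf 1_{\{s<\tau\}}$. In this step, integrals without limits are over $s\in[0,\ell]$. We have

$$
w_\tau=w+\int\chi f,\qquad\int_0^\tau w_s\,ds=\tau w+\int(\tau-s)_+f,
$$

$$
\int_0^\ell d_s\,ds=\int sf,\qquad\int_0^\tau d_s\,ds=\int(s-\epsilon)_+f .
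$$

Substitution gives $\Phi=\alpha w^2+w\int\beta f+\mathcal Q(f)$, where

$$
\begin{aligned}
\alpha&=2C-\tfrac14\big[\epsilon+\tau(1-S)^2\big],\\
\beta(s)&=\begin{cases}C-\frac\epsilon2-\frac12(1-S)(\tau-s)-\frac S2\min\{s,\epsilon\},&s<\tau,\\[2pt] \frac s2+\frac S2(s-\epsilon)_+,&s\ge\tau,\end{cases}\\
\mathcal Q(f)&=\Big(2-\frac{\ell^2}4\Big)\int f^2+\frac12\Big(\int\chi f\Big)\Big(\int\zeta f\Big),\qquad\zeta(s)=s-\frac\ell2\chi(s).
\end{aligned}
$$

We first bound $\mathcal Q$. In any real Hilbert space,

$$
(\chi,f)(\zeta,f)\ge\tfrac12\big[(\chi,\zeta)-\|\chi\|\,\|\zeta\|\big]\|f\|^2 .
$$

Here $\int\chi\zeta=-\tau\epsilon/2\ge-\ell^2/8$. With $t=\tau/\ell\in[0,1]$, we also have

$$
\int\chi^2\int\zeta^2=\ell^4\,t\Big(\frac13+\frac t4-\frac{t^2}2\Big)\le\frac5{27}\ell^4<\Big(\frac49\ell^2\Big)^2,
$$

the maximum being attained at $t=2/3$. Since $\ell^2/4<0.617$,

$$
\mathcal Q(f)\ge\Big[2-\frac{\ell^2}4\Big(1+\frac18+\frac49\Big)\Big]\int f^2\ge\int f^2 .
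$$

Next, $C=\sin\epsilon$ lies in $[2\epsilon/\pi,\epsilon]$. Also, $1-S=1-\cos\epsilon\le\epsilon^2/2$ and $\tau\epsilon\le\ell^2/4<2/3$, so that $\tau(1-S)\le\epsilon/3$. It follows that

$$
4\alpha\ge\Big(\frac{16}\pi-\frac43\Big)\epsilon\ge\frac{15}4\epsilon .
$$

The same bounds give $-2\epsilon/3\le\beta\le\epsilon/2$ on $[0,\tau)$, while $0\le\beta\le\ell$ on $[\tau,\ell]$. Hence,

$$
\int\beta^2\le\frac49\tau\epsilon^2+\ell^2\epsilon\le\frac{10}9\ell^2\epsilon\le\frac{11}4\epsilon .
$$

Completing the square in $f$, we conclude that

$$
\Phi\ge\Big(\alpha-\frac14\int\beta^2\Big)w^2\ge\frac\epsilon4w^2 .
$$

This proves (12). $\square$

### 3.2 Stability Result for Constant Kernels

We now turn to the kernels used in the examples of [20]. For them, (5) becomes explicit, and an undelayed term can be included.

**Theorem 2.** *Let $a$ and $b$ be constants with $b>|a|$, and let $\lambda\equiv\lambda_0>0$. The system (1)-(2) is MSES for every Borel function $\tau:\mathscr B\to[0,h]$ if and only if*

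$$
h<h^*(a,b)=\frac{\arccos(-a/b)}{\sqrt{b^2-a^2}} .
$$

*Proof:* Necessity follows by taking $\tau\equiv h^*(a,b)$. For sufficiency, rescale time so that $b^2=1+a^2$, and put $\ell=h^*(a,b)\in(0,\pi)$. Then

$$
b=\frac1{\sin\ell},\qquad a=-\cot\ell,\qquad g:=a+bC\ge g_0:=a+b\cos h>0 .
$$

Suppose that the system is MSES for some constant kernel $\mu>0$. By Lemma 3, it suffices to bound $w$ independently of $\mu$.

Write $\Pi\psi=\int\psi\,d\nu$, and define

$$
\eta=w-\Pi w,\qquad u=w_\tau-w,\qquad n=\int_0^\tau e^{-\mu s}ds,\qquad v=bS .
$$

Since $T_s\psi=\Pi\psi+e^{-\mu s}(\psi-\Pi\psi)$, we have

$$
Gw=\mu\eta,\qquad u=-\mu n\eta,\qquad\int_0^\tau T_su\,ds=nu+(\tau-n)\Pi u .
$$

The inequality (5) reads

$$
\mu\eta+2gw+(g-a-av)u-b^2v\big[nu+(\tau-n)\Pi u\big]\le K_0 .
$$

Collecting the terms in $\eta$ and using $\mu n=1-e^{-\mu\tau}$, we get

$$
D\eta+2g\,\Pi w\le K_0+b^2v(\tau-n)\,\Pi u, \tag{15}
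$$

where

$$
D=(1+e^{-\mu\tau})g+\mu\big[(1+an)(1+anv)+vn^2\big].
$$

Put $m=e^{-\mu\tau}-e^{-\mu\ell}\in[0,1]$. We claim that

$$
D\ge g_0+2m\,b^2v(\tau-n). \tag{16}
$$

We have $0\le\tau-n\le\mu\tau^2/2$, and Jensen's inequality gives $n\ge\tau e^{-\mu\tau/2}$. Therefore,

$$
2m(\tau-n)\le\mu n^2. \tag{17}
$$

Since $b^2=1+a^2$, the claim reduces to

$$
2m\,a^2v(\tau-n)\le\mu(1+an)(1+anv). \tag{18}
$$

If $a\ge0$, then (18) follows from (17). If $a<0$, then $\ell<\pi/2$, so that $0\le v\le1$ and $|a|\ell=\ell\cot\ell<1$. Both $1+an$ and $1+anv$ are then at least $|a|(\ell-n)$. In this case, (18) follows from $m\le\mu(\ell-\tau)$ and $(\ell-n)^2\ge4(\ell-\tau)(\tau-n)$. This proves (16).

Since $\Pi\eta=0$ and $u=(e^{-\mu\tau}-1)\eta$, we have $\Pi u=\Pi(m\eta)$. Drop the nonnegative term $2g\,\Pi w$ from (15), multiply by $m/D$, and integrate. By (16),

$$
\Pi u\le\frac{K_0}{g_0}+\frac12(\Pi u)_+ ,
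$$

and hence $\Pi u\le2K_0/g_0$. Returning to (15), we find that almost everywhere

$$
D\eta+2g_0\Pi w\le K':=K_0\big(1+2\pi b^3/g_0\big).
$$

This gives $\eta\le K'/g_0$. As $\eta\ge0$ on a set of positive measure, it also gives $\Pi w\le K'/(2g_0)$. Thus, $0\le w\le3K'/(2g_0)$ almost everywhere, and the proof is complete. $\square$

**Remark 1.** In both theorems, stability implies a finite $\mathcal L_2$-gain. Add an adapted disturbance $d(t)$ to the right-hand side of (1) and take $\phi=0$. The fundamental solution has an initial function of norm one. Variation of constants, Minkowski's inequality and the Markov property therefore give

$$
\big(\mathbb E\,x(t)^2\big)^{1/2}\le\int_0^t\Gamma(t-s)^{1/2}\big(\mathbb E\,d(s)^2\big)^{1/2}ds .
$$

By Young's inequality, the gain of $d\mapsto x$ is at most $\int_0^\infty\Gamma(t)^{1/2}dt$.

### 3.3 Discussion

For the system of Theorem 2, the two LMIs of [20] can be solved in closed form. We set the disturbance and output matrices to zero, which is the most favorable case for feasibility.

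**Proposition 1.** *Let $\mathscr B=[0,1]$ with the Lebesgue measure, let $\lambda\equiv\lambda_0$, and let $b>|a|$ be constants. The conditions of [20, Theorem 1] and of [20, Theorem 2] are feasible if and only if*

$$
\varepsilon b^2<1+\frac{(a+b)^2}{\delta b^2-a^2}, \tag{19}
$$

*with $(\delta,\varepsilon)=(1+2\lambda_0h,\ h^2)$ and $(\delta,\varepsilon)=(1+\lambda_0h,\ h^2+\lambda_0h^3/2)$, respectively.*

*Proof:* Average the conditions of [20] over $\theta$ and $\rho$. The jump term in $P$ and the slack variable $Z$ both have mean zero. The auxiliary constraints of [20, Theorem 2] give $\hat\lambda\ge\lambda_0$, and show that the mean of the additional weight is at least $\lambda_0$ times the mean of $Q$. After a Schur complement, the means $P,Q,R>0$ of the decision variables make the form

$$
-2Px(ax+by)+\delta Qx^2-Qy^2-R(x-y)^2+\varepsilon R(ax+by)^2 \tag{20}
$$

negative definite in $(x,y)$. Conversely, constants with this property solve the conditions of [20], with $Z=0$ and with equality in the auxiliary constraints.

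In the coordinates $(x,\ ax+by)$, the two diagonal coefficients of (20) are negative exactly when

$$
(\delta b^2-a^2)Q<(a+b)^2R,\qquad\varepsilon b^2R<Q+R .
$$

Positive $Q$ and $R$ with these properties exist if and only if (19) holds. The cross term vanishes for $P=[aQ+(a+b)R]/b^2$. This value is positive also for $a<0$, because the first inequality then implies $Q<(a+b)R/(b+|a|)$. $\square$

As $\lambda_0\to\infty$, the two margins defined by (19) tend to $1/b$ and to $0$. The true margin is $h^*(a,b)$ for every $\lambda_0$. On this class, therefore, the whole dependence of the LMI margins on the intensity is conservatism. For fixed $a>0$ and $\lambda_0>0$, both LMI margins remain bounded as $b\downarrow a$, whereas

$$
h^*(a,b)\sim\frac{\pi}{\sqrt{2a(b-a)}} . \tag{21}
$$

The role of reversibility can be seen at the boundary case $a=0$, $b\equiv1$, $\tau\equiv\pi/2$. There the left-hand side of (5) is $G(I+N^2)w$, with $N=\int_0^{\pi/2}T_s\,ds$. The corresponding function $1+(1-e^{-\pi z/2})^2/z^2$ vanishes at $z=\pm2i$. This is parametric resonance at twice the frequency of the marginal oscillation. A reversible generator has real spectrum and stays away from these points. The estimate (12) shows that it does so with enough room to absorb every admissible variation of the gain and the delay.

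## 4 Destabilization by Non-reversible Kernels

In this section, we show that the stability results cannot be extended to all kernels or to all moments. The destabilizing delay profiles are classical: they are the profile of Myshkis [13] for $a=0$, and periodic sampling for $a>0$. We realize them approximately by Poissonian jumps with polynomial data. Define

$$
h_s(0,b)=\frac3{2b},\qquad h_s(a,b)=\frac1a\log\frac{b+a}{b-a}\quad(0<a<b).
$$

**Theorem 3.** *Let $\mathscr B=[0,1]$ with the Lebesgue measure, let $0\le a<b$ be constants, and let $h>h_s(a,b)$. There exist a polynomial $\tau:[0,1]\to[0,h]$ and a number $\lambda_1$ with the following properties.*

*(i) For every $\lambda_0\ge\lambda_1$, there is a positive polynomial kernel with*

$$
\int_0^1\lambda(\theta,\rho)\,d\theta\equiv\int_0^1\lambda(\theta,\rho)\,d\rho\equiv\lambda_0
$$

*for which (1)-(2) is not MSS.*

*(ii) For every constant kernel, there are an exponent $q<\infty$ and an initial condition for which $\mathbb E|x(t)|^q$ is unbounded.*

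*Proof:* *Step 1: a deterministic cycle.* Let $\tau^*(t)=\min\{t,h\}$, and let $\xi$ solve

$$
\dot\xi(t)=-a\xi(t)-b\,\xi(t-\tau^*(t)),\qquad\xi(0)=1 .
$$

If $a=0$, take $L=h+1/b$, which gives $\xi(L)=1/2-bh$. If $a>0$, take $L=h$, which gives $\xi(L)=(1+b/a)e^{-ah}-b/a$. In both cases $\xi(L)<-1$. Fix $r$ with $1<r<|\xi(L)|$, and put $M=2ce^{c(L+1)}$.

Call a solution *regular* at $t_0$ if $x(t_0)\ne0$ and $x$ is Lipschitz on $[t_0-h/2,t_0]$ with constant $M|x(t_0)|$. We claim that the following holds for a sufficiently small $\epsilon\le\min\{1,h/2,1/M\}$. Suppose that $x$ is regular at $t_0$, that $|L'-L|\le\epsilon$, and that the delay at time $t_0+t$ is within $\epsilon$ of $\tau^*(t)$ for $0\le t<L'$. Then $x$ is regular at $t_0+L'$, and

$$
|x(t_0+L')|\ge r\,|x(t_0)|. \tag{22}
$$

To see this, normalize $t_0=0$ and $x(0)=1$. The delayed argument is never below $-\epsilon$, and $|x|\le2$ on $[-\epsilon,0]$. Gronwall's inequality gives $|\dot x|\le M$ on $[0,L']$. Thus, $x$ satisfies the equation of $\xi$ up to an error of at most $bM\epsilon$. A second application of Gronwall's inequality gives $|x(L')-\xi(L)|=O(\epsilon)$. This proves (22) for small $\epsilon$. Regularity at $L'$ follows from $L'\ge h/2$ and $|x(L')|\ge1$.

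*Step 2: random cycles.* Let $\tau$ be a Bernstein polynomial of $\rho\mapsto\tau^*(L\rho)$ that approximates it within $\epsilon/2$. It takes values in $[0,h]$. Put $I=[0,\epsilon/(4L)]$.

A cycle starts at a time $t_0$ with $\rho(t_0)\in I$ and ends at the next downward jump of $\rho$, at time $t_1$. Call it *good* if

$$
|t_1-t_0-L|\le\epsilon,\qquad\rho(t_1)\in I,\qquad|L\rho(t_0+t)-t|\le\epsilon/2\quad(0\le t<t_1-t_0).
$$

Step 1 applies to every good cycle. Suppose that a cycle is good with probability at least $p$, for every starting point in $I$, and take $\phi\equiv1$ and $\rho(0)=0$. By the strong Markov property, the first $j$ cycles are good with probability at least $p^j$. On this event, regularity and (22) give $|x|\ge r^j/2$ on a subinterval of $[0,j(L+1)]$ of length $\epsilon/2$. Hence,

$$
\int_0^{j(L+1)}\mathbb E|x(t)|^q\,dt\ge2^{-q-1}\epsilon\,(pr^q)^j. \tag{23}
$$

The $q$-th moment is therefore unbounded if $pr^q>1$.

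*Step 3: proof of (i).* For large $\lambda_0$, choose a continuous probability density supported in $[0,2/(\lambda_0L)]$ with mean $1/(\lambda_0L)$. Let $k$ be its $1$-periodic extension. Under the kernel $\lambda_0k(\theta-\rho)$, the parameter is $\rho(0)+Z_t$ modulo $1$, where $Z$ is a compound Poisson process with

$$
\mathbb E[LZ_t]=t,\qquad\operatorname{Var}(LZ_t)\le4t/\lambda_0 .
$$

By Doob's inequality, $|LZ_t-t|\le\epsilon/4$ on $[0,L+1]$ with probability at least $1-64(L+1)/(\lambda_0\epsilon^2)$. If $\lambda_0\ge8/\epsilon$, this event makes the cycle good, since the first downward jump occurs when $\rho(0)+Z_t$ passes $1$. We can thus take $p>r^{-2}$ for all $\lambda_0\ge\lambda_1$, with a suitable $\lambda_1$.

It remains to make the kernel polynomial. Let $k_1(\theta,\rho)$ be a polynomial within $\gamma$ of $k(\theta-\rho)$ on $[0,1]^2$, and set

$$
k_2=k_1-\int_0^1k_1\,d\theta-\int_0^1k_1\,d\rho+\int_0^1\!\!\int_0^1k_1\,d\theta\,d\rho+1,\qquad\lambda=\lambda_0\,\frac{k_2+5\gamma}{1+5\gamma}.
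$$

Both marginals of $k_2$ equal $1$, and $k_2$ is within $4\gamma$ of $k(\theta-\rho)$. Thus, $\lambda$ is a positive polynomial with the required marginals. It converges uniformly to $\lambda_0k(\theta-\rho)$ as $\gamma\to0$. By coupling, the path laws on $[0,L+1]$ converge in total variation, uniformly in the starting point. For small $\gamma$, we can still take $p>r^{-2}$, and (23) with $q=2$ proves (i).

*Step 4: proof of (ii).* Fix any constant kernel $\lambda_0>0$. On $[0,L+1]$, the path law for the kernel $\lambda_1k(\theta-\rho)$ of Step 3 has a density with respect to the path law for $\lambda_0$. This density is at most

$$
e^{\lambda_0(L+1)}\big(\lambda_1\|k\|_\infty/\lambda_0\big)^{\mathcal N},
$$

where $\mathcal N$ is the number of jumps. Under the constant kernel, $\mathcal N$ is a Poisson variable whose law does not depend on the starting point. The density therefore has a uniformly bounded second moment. By the Cauchy-Schwarz inequality, a cycle is good under the constant kernel with probability at least some $p_0>0$. Choose $q$ with $p_0r^q>1$ and apply (23). $\square$

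**Remark 2.** Let $h_s(a,b)<h<h^*(a,b)$ and $\lambda_0\ge\lambda_1$. The system in Theorem 3(i) and the system with the constant kernel $\lambda_0$ have the same coefficients, delay function, intensity and stationary law. The first is not MSS, while the second is MSES by Theorem 2. A valid test that uses only these data must reject both. For $a=0$, this range of $h$ is exactly $3/2<bh<\pi/2$. For fixed $a>0$, the ratio $h^*/h_s$ tends to infinity as $b\downarrow a$, by (21).

## 5 Illustrations

### 5.1 Comparison of Delay Margins

Consider (1) with constant coefficients, $\mathscr B=[0,1]$ and $\lambda\equiv10$, the intensity used in the first example of [20]. The table gives the margins from (19), the number $h_s$, and the exact margin from Theorem 2, rounded to two decimals. By Step 1 of the proof of Theorem 3, $h_s$ is an upper bound for every criterion that covers arbitrary time-varying delays.

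| $(a,b)$ | [20, Theorem 2] | [20, Theorem 1] | $h_s(a,b)$ | Exact margin $h^*(a,b)$ |
|---|---|---|---|---|
| $(0,\ 1)$ | 0.55 | 1.02 | 1.50 | 1.57 |
| $(1,\ 1.01)$ | 0.62 | 1.08 | 5.30 | 21.17 |
| $(1,\ 1.0001)$ | 0.63 | 1.09 | 9.90 | 221.14 |

For $h$ between the last two columns, the second moment decays exponentially for every delay function. For the delay function of Theorem 3, some higher moment is nevertheless unbounded.

### 5.2 Consensus with a Random Gain and Delay

Let $H$ be the Laplacian of a fixed connected undirected graph, with largest eigenvalue $\mu_{\max}$. Consider

$$
\dot x(t)=-b(\rho)\,H\,x(t-\tau(\rho)),
$$

where the gain and the delay are common to all agents and the kernel is reversible. The average of the entries of $x(t)$ is conserved. Every other eigencoordinate of $H$ satisfies (1) with $a=0$. By Theorem 1, the agents reach average consensus exponentially in mean square whenever

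$$
h<\frac{\pi}{2\bar b\,\mu_{\max}} .
$$

This is the exact bound of Olfati-Saber and Murray [14] for a constant gain and a constant delay. It remains valid under reversible Poissonian switching of both.

## 6 Concluding Remarks

Exact mean-square delay margins have been obtained for two classes of scalar LPV time-delay systems with Poissonian jumps. For delayed integrators with reversible kernels, and for constant-coefficient systems with $b>|a|$ and constant kernels, the worst delay function is a constant one. On the second class, the LMI margins of [20] and the margin for arbitrary delays can fall short by an unbounded factor. At high intensities, closing this gap requires information on the kernel beyond its intensity and stationary law.

Two questions remain open: (i) whether Theorem 2 holds for all reversible kernels when $a\ne0$, and (ii) whether Theorem 1 extends to non-commuting positive definite matrix gains. A positive answer to (ii) would cover switching among connected undirected graphs.
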